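\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\err}{\mathsf{e}}
\DeclareMathOperator{\diag}{diag}

\title{Divergence and Arbitrary Dynamics of Neural Q-learning\\ When Every Policy Can Be Evaluated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

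\begin{abstract}
Sirignano and Spiliopoulos showed that a wide single-layer Q-network follows an ordinary differential equation whose only stationary point is the Bellman solution, and they proved convergence for small discount factors. We show that convergence cannot be extended to large discount factors even if policy evaluation, with the same network and the same data, is exponentially stable for every policy. For any $K\ge2$ actions and any discount factor $\gamma\in(1/\sqrt K,1)$, we construct such problems in which the Q-values diverge exponentially, with probability as close to one as desired. We also construct such problems in which designated Q-values follow any prescribed dissipative differential equation, up to a small error, for all time. As a by-product, the limit equation can be chaotic, or can stay bounded and prefer a wrong action forever. The bound $1/\sqrt K$ cannot be lowered.
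\end{abstract}

\section{Introduction}

Q-learning with a neural network is a basic method of deep reinforcement learning \cite{Mnih}. Tabular Q-learning converges \cite{Tsitsiklis}, but the long-time behavior of the neural version is poorly understood, even at infinite width.

Sirignano and Spiliopoulos \cite{SS} derived the infinite-width limit for a single hidden layer and uniformly sampled actions. It is an ordinary differential equation (ODE) in which the Bellman residual is multiplied by a positive definite kernel matrix. Its unique stationary point is the Bellman solution. They proved convergence to this point for $\gamma<2/(1+K)$, where $\gamma$ is the discount factor and $K$ is the number of actions, and asked about larger $\gamma$.

There is a large literature on the stability of Q-learning with function approximation. The conditions of \cite{Melo,Chen} hold under uniform exploration when $\gamma<1/\sqrt K$. Other sufficient conditions ask for a diagonally dominant kernel \cite{Achiam}, or for stability under arbitrary switching between policies \cite{LeeHe,LeeLim}. On the negative side, in the classical examples \cite{Baird,TVR} it is already the evaluation of one fixed policy that diverges. Yue et al.\ \cite{Yue} use this mechanism to predict the divergence of Q-networks from an eigenvalue, assuming that the greedy policy settles down. Oscillations and multiple equilibria are known when the sampling policy depends on the parameters \cite{Gopalan,MehtaMeyn}.

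We study a question that these results leave open. Suppose that the data are sampled by a fixed policy, that the Bellman solution is the only stationary point, and that the network evaluates \emph{every} policy exactly and exponentially fast. Must Q-learning converge? If not, what can it do?

We prove that for every $\gamma>1/\sqrt K$ it can diverge exponentially, and that it can follow any prescribed dissipative flow. Both happen from the network's own random initialization, with probability close to one, for every nonconstant activation in $C_b^2$. The evaluation of every policy can be made arbitrarily faster than these dynamics. Hence the spectra of the individual policies, however far they lie in the left half-plane, do not certify convergence or boundedness. To our knowledge, no earlier example separates Q-learning from the evaluation of all policies in this way.

The question is the Q-learning case of the problems of Kalman \cite{Kalman} and Markus and Yamabe \cite{MY}, which ask whether stable Jacobians imply global stability. These have counterexamples for general systems \cite{Barabanov,BL}, including recent ones for linear-threshold networks \cite{LTN} and chaotic ones in discrete time \cite{Citro}. They do not apply here, since our vector field must come from a Bellman operator, the stationary law of the same decision problem, and the kernel of a given network. Universality theorems are known for competing species \cite{Smale}, recurrent networks \cite{FN} and learning in games \cite{AFP}. Those constructions impose neither a unique equilibrium nor stable Jacobians. We credit the individual devices of our proof where they are used.

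Section \ref{S:alg} recalls the algorithm and its limit, and Section \ref{S:main} states the main results. Section \ref{S:special} treats two special cases. Section \ref{S:embed} embeds a class of feedback networks in the limit ODE, and Section \ref{S:proofs} uses this to prove the theorems. Section \ref{S:kernel} proves a lemma about the kernel of the Q-network. Section \ref{S:concl} concludes.

\section{Q-learning Algorithm}\label{S:alg}

\subsection{The control problem}

We use the notation of \cite{SS}. The state space $\mathcal X\subset\R^{d_x}$ and the action space $\mathcal A=\{a_1,\dots,a_K\}\subset\R^{d_a}$ are finite. Given transition probabilities $p$ and rewards $r$, the Bellman operator is
\[
(\cT h)(x,a)=r(x,a)+\gamma\sum_{x'}p(x'|x,a)\max_{a'}h(x',a'),
\]
and $V$ is its fixed point. During training, actions are drawn uniformly from $\mathcal A$. We write $\pi$ for the stationary law of the resulting state chain, and $\Pi$ for the diagonal matrix with entries $\pi(x,a)=\pi(x)/K$.

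\subsection{The Q-network and its limit}

For an input $\zeta=(x,a)$, the Q-network is $Q^N(\zeta)=N^{-1/2}\sum_{i=1}^NC^i\sigma(W^i\cdot\zeta)$. The pairs $(C^i,W^i)$ are initially i.i.d.\ with law $\mu_0$. At step $k$, the parameters are incremented by
\[
\frac{\alpha}{N}\Big(r(\zeta_k)+\gamma\max_{a'}Q_k^N(x_{k+1},a')-Q_k^N(\zeta_k)\Big)\nabla Q_k^N(\zeta_k).
\]
By \cite[Theorem 3.4]{SS}, $Q^N_{\lfloor Nt\rfloor}$ converges in distribution, on bounded time intervals, to the solution of
\begin{equation}\label{ode}
\dot h_t=A\Pi(\cT h_t-h_t)
\end{equation}
with $h_0=\mathcal G$. Here $\mathcal G$ is a centered Gaussian vector whose law depends only on $\sigma$, $\mu_0$ and the inputs, and
\begin{equation}\label{kernel}
A_{\zeta,\zeta'}=\alpha\big\langle\sigma(w\cdot\zeta)\sigma(w\cdot\zeta')+c^2\sigma'(w\cdot\zeta)\sigma'(w\cdot\zeta')\,\zeta\cdot\zeta',\ \mu_0\big\rangle.
\end{equation}
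If $A$ is positive definite and $\pi>0$, then $V$ is the only stationary point of \eqref{ode}.

\subsection{Policy evaluation}

For a stationary randomized policy $\lambda$, let $(P^\lambda h)(x,a)=\sum_{x',a'}p(x'|x,a)\lambda(a'|x')h(x',a')$. Replacing the maximum in \eqref{ode} by the average under $\lambda$ gives the evaluation equation
\begin{equation}\label{eval}
\dot h_t=A\Pi r+J^\lambda h_t,\qquad J^\lambda=-A\Pi(I-\gamma P^\lambda).
\end{equation}
If $J^\lambda$ is stable, then \eqref{eval} converges to the exact action-value function of $\lambda$. The vector field \eqref{ode} is piecewise affine. All its Jacobians, and all their convex combinations, are of the form $J^\lambda$.

\section{Main results}\label{S:main}

\begin{assumption}\label{A}
The following hold throughout, except in Lemma \ref{L:small}.
\begin{itemize}
\item $\sigma$ is nonconstant and twice continuously differentiable, and $\sigma,\sigma',\sigma''$ are bounded.
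\item Under $\mu_0$, $c$ and $w$ are independent and $w$ is standard Gaussian. The variable $c$ has mean zero, takes values in a bounded symmetric interval, and has a positive density there.
\item $K\ge2$ and $1/\sqrt K<\gamma<1$.
\end{itemize}
\end{assumption}

The activation, the law of $c$, and the numbers $K$ and $\gamma$ are given in advance. A \emph{model} is a choice of $(\mathcal X,\mathcal A,p,r,\alpha)$. We call it \emph{regular} if the state chain is irreducible and aperiodic, no two inputs are proportional, $A$ is positive definite, and each state has a unique optimal action. Regular models satisfy the hypotheses of \cite[Theorem 3.4]{SS}.

A model has \emph{margin} $M>0$ if, for every randomized policy $\lambda$, all eigenvalues of $J^\lambda$ have real part less than $-M$. In a regular model with a margin, every policy is evaluated correctly, and so policy iteration based on \eqref{eval} finds the optimal policy. Moreover, $V$ is locally exponentially stable for \eqref{ode}, because the vector field is affine near $V$.

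We first record why the restriction on $\gamma$ is needed. The following lemma is not new: it is the argument of \cite{Melo,Chen} applied to the Lyapunov function of \cite{SS}.

\begin{lemma}\label{L:small}
If $\gamma<1/\sqrt K$, then in every regular model every solution of \eqref{ode} converges to $V$.
\end{lemma}
\begin{proof}
Let $\phi=h_t-V$. By Jensen's inequality and stationarity,
\[
\|\cT h_t-\cT V\|_{L^2(\pi)}^2\le\gamma^2\sum_x\pi(x)\max_a\phi(x,a)^2\le\gamma^2K\|\phi\|^2_{L^2(\pi)}.
\]
Therefore $\frac{d}{dt}\frac12\phi\cdot A^{-1}\phi\le-(1-\gamma\sqrt K)\|\phi\|_{L^2(\pi)}^2$.
\end{proof}

\subsection{Divergence}

\begin{theorem}\label{T:div}
Let Assumption \ref{A} hold and let $\epsilon>0$. There is a regular model with margin $1/\epsilon$, and a state $x_1$, such that the solution of \eqref{ode} with $h_0=\mathcal G$ satisfies
\[
\mathbb P\Big[\lim_{t\to\infty}e^{-t}h_t(x_1,a_1)=+\infty\Big]\ge1-\epsilon.
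\]
\end{theorem}

The proof appears in Section \ref{S:proofs}. Changing $\alpha$ multiplies the margin and the rate of divergence by the same factor, so the theorem says that their ratio can be arbitrarily large. Since $V$ is locally stable, the probability cannot equal one when $\mathcal G$ is nondegenerate.

\subsection{Arbitrary dynamics}

Divergence is only one of the possible behaviors. The next theorem shows that Q-values can form a pseudo-trajectory of any flow that points into a ball.

\begin{theorem}\label{T:univ}
Let Assumption \ref{A} hold. Let $f:\R^n\to\R^n$ be Lipschitz, with $z\cdot f(z)<0$ for $|z|=1$, and let $\varphi$ be its flow. Let $T,\epsilon>0$. Then there are a regular model with margin $1/\epsilon$, states $x_1,\dots,x_n$, a scale $\kappa>0$, a linear map $\iota:\R^n\to\R^{\mathcal X\times\mathcal A}$, and a ball $\cO$ centered at $0$ with $\mathbb P[\mathcal G\in\cO]\ge1-\epsilon$, such that the following hold.
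\begin{enumerate}
\item[(i)] The solutions of \eqref{ode} with $h_0\in\iota(z)+\cO$ and $|z|\le1/2$ are uniformly bounded on $[0,\infty)$.
\item[(ii)] For each of them, $Z_t=\kappa^{-1}\big(h_t(x_1,a_1),\dots,h_t(x_n,a_1)\big)$ satisfies
\[
|Z_0-z|\le\epsilon,\qquad\sup_{t\ge0}\ \sup_{0\le s\le T}|Z_{t+s}-\varphi_s(Z_t)|\le\epsilon.
\]
\item[(iii)] For each of them, $|h_t(x_j,a)|\le\epsilon\kappa$ for all $t$, $j$ and $a\ne a_1$. The action $a_1$ is not optimal at any $x_j$.
\end{enumerate}
\end{theorem}

The case $z=0$ covers the random initialization. By (iii), the sign of the $j$th coordinate of $Z_t$ decides the greedy action at $x_j$ whenever that coordinate exceeds $\epsilon$ in absolute value. By rescaling, the unit ball may be replaced by any ball centered at $0$.

\begin{remark}
The field $f$ may have many zeros, although \eqref{ode} has only one. There is no contradiction, because the coordinates of $Z_t$ are carried by the amplitudes of fast oscillations at other states. Some such hidden motion is unavoidable. If one policy $\lambda$ were greedy at all states from some time on, then $h_t$ would solve \eqref{eval}, would converge, and would therefore converge to $V$.
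\end{remark}

\begin{remark}\label{R:scope}
The theorems concern the limit ODE. By \cite[Theorem 3.4]{SS}, they describe the finite network on any fixed time interval. For example, in Theorem \ref{T:div} we have $\liminf_N\mathbb P[Q^N_{\lfloor Nt\rfloor}(x_1,a_1)>e^t]\ge1-2\epsilon$ for all large $t$. We make no claim about $t\to\infty$ at fixed $N$. Our models have many states, and their rewards are large compared with $\mathcal G$.
\end{remark}

\section{Two special cases: wrong policies and chaos}\label{S:special}

\begin{corollary}
For every $\epsilon>0$ there is a regular model with margin $1/\epsilon$ in which, with probability at least $1-\epsilon$, the solution started at $\mathcal G$ is bounded and its greedy policy is suboptimal at every time $t\ge2$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{T:univ} with $f(z)=\frac12-z$, $T=2$ and $\epsilon\le0.1$. Then $|Z_t-\frac12|\le0.7$ on $[0,2]$, and $|Z_{t+2}-\frac12|\le e^{-2}|Z_t-\frac12|+0.1$. So $Z_t\ge\frac14$ for $t\ge2$, and the greedy action at $x_1$ is $a_1$.
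\end{proof}

\begin{corollary}
For every $\epsilon>0$ there is a regular model with margin $1/\epsilon$ in which \eqref{ode} has a compact forward-invariant set of topological entropy at least $(\log2)/7$.
\end{corollary}
\begin{proof}
We use Branicky's method \cite{Branicky} for iterating a map by a flow. Let $\mathsf F(s)=\max(-1,\min(1,8|s|-5))$. For $(\mathsf c,\mathsf p,\mathsf q)\in\mathbb C\times\R^2$ consider
\[
\dot{\mathsf c}=i\mathsf c+(1-|\mathsf c|)\mathsf c,\qquad
\dot{\mathsf q}=5(\operatorname{Im}\mathsf c)_+(\mathsf F(\mathsf p)-\mathsf q),\qquad
\dot{\mathsf p}=5(-\operatorname{Im}\mathsf c)_+(\mathsf q-\mathsf p).
\]
Modify this field outside the ball of radius $4$ so that it is Lipschitz and equals $-z$ for $|z|\ge5$. Let $\mathcal S=\{|\mathsf c-i|\le\epsilon_0,\ |\mathsf p|\le2,\ |\mathsf q|\le2\}$ with $\epsilon_0\le0.01$. Orbits from $\mathcal S$ stay in the unmodified region. For $z\in\mathcal S$ put $\tau(z)=2\pi-\arg(\mathsf c/i)\in[6,7]$, and let $(\mathsf c^+,\mathsf p^+,\mathsf q^+)=\varphi_{\tau(z)}(z)$. Then $|\mathsf c^+-i|\le\epsilon_0/2$.

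If $\mathsf c=i$, integration over a quarter, a half and a quarter turn gives $|\mathsf p^+-\mathsf F(\mathsf p)|\le3e^{-5}+4e^{-10}<0.03$ and $|\mathsf q^+|\le1.03$. For small $\epsilon_0$ we therefore have $|\mathsf p^+-\mathsf F(\mathsf p)|\le0.05$ and $|\mathsf q^+|\le1.05$ throughout $\mathcal S$.

Apply Theorem \ref{T:univ} on the ball of radius $8$, with $T=7$ and $\epsilon\le\epsilon_0/2$. Take $h_0=\iota(i,s,0)$ for $s\in[-1,1]$. Define $t_0=0$ and $t_{k+1}=t_k+\tau(Z_{t_k})$. By induction, $Z_{t_k}\in\mathcal S$, its coordinate $\mathsf p_k$ is continuous in $s$, and $|\mathsf p_{k+1}-\mathsf F(\mathsf p_k)|\le0.1$. The range of $\mathsf p_0$ contains $[-0.9,0.9]$. If $\mathsf p_k$ maps an interval of values of $s$ onto $[\frac12,\frac34]$ or onto $[-\frac34,-\frac12]$, then the image of that interval under $\mathsf p_{k+1}$ contains $[-0.9,0.9]$. By nested intervals, every sequence of signs is the sequence of signs of $(\mathsf p_k)$ for some $s$, with $|\mathsf p_k|\ge\frac12$ for all $k$.

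It remains to check that these orbits are separated. On $[t_j,t_{j+1}]$, the continuous branch of $\arg(\mathsf c/i)$ along $Z_t$ is within $0.04$ of $2\pi j+t-t_j$. Also, $\mathsf p$ is within $2\epsilon$ of $\mathsf p_j$ when $|t-t_j|\le\frac12$, because the exact flow keeps $\mathsf p$ constant while $\operatorname{Im}\mathsf c>0$. Suppose two such orbits satisfy $|Z_t-Z'_t|\le0.1$ on $[0,7k]$. Their branches of the argument then differ by at most $0.2$. So for $j\le k$ we get $|t_j-t'_j|\le\frac12$, and hence $|\mathsf p_j-\mathsf p_j'|\le0.11$. Their first $k+1$ signs must agree. Thus $2^{k+1}$ orbits are uniformly separated over $[0,7k]$. By Theorem \ref{T:univ}(i), the closure of the union of all these orbits is compact.
\end{proof}

\section{Embedding Feedback Networks in the Limit Equation}\label{S:embed}

The idea is to store a signal in three oscillators of different frequencies, each driven only by the other two. The maximum in the Bellman operator acts as a rectifier, which converts one frequency into another and so closes a feedback loop. A fixed policy makes the equation linear. It cannot convert frequencies, so for it the loop is almost open. Uniqueness of the stationary point restricts only the response at frequency zero. Sontag \cite{Sontag} used a related device, a filter that blocks constants, to hide arbitrary dynamics from constant inputs.

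Let $\mathcal E=(\mathbb C^n)^3$, regarded as a real Euclidean space, and let $Q_l$ be the projection onto its $l$th factor. For $\omega\ge2$ and $z\in\R^n$ define
\[
L\theta=\big((i\omega-1)\theta_1,\ (2i\omega-1)\theta_2,\ (-3i\omega-1)\theta_3\big),\qquad
\theta^z=(3\one+z,\ 3\one+z,\ 3\one+z).
\]
A \emph{crossed network} is a pair of maps
\[
\cN(\theta)=U(B\theta+b)_+\in\mathcal E,\qquad\cD(\theta)=D(B\theta+b)_+\in\R^n,
\]
where $U,B,D$ are real-linear and $b\in\R^{\mathcal I}$ for a finite set $\mathcal I$ of units. We require that $D$ have nonnegative entries, that $\cD(0)=0$, and that no unit both read and write the same factor:
\begin{equation}\label{crossed}
Q_lUe_k=0\quad\text{or}\quad e_k^\top BQ_l=0,\qquad\text{for each }k\in\mathcal I\text{ and }l\in\{1,2,3\}.
\end{equation}
For a curve $\theta$ we write $\theta^*(t)=\sup_{s\le t}|\theta(s)|$.

\begin{proposition}\label{P:embed}
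For every crossed network there is a constant $C_\cN$ with the following property. For every large $\omega$ there are a regular model with margin $\frac12$, states $x_1,\dots,x_n$ at which $a_1$ is not optimal, a linear map $\iota$, a ball $\cO$ centered at $0$, and a constant $C_\omega$. If $|z|\le1$ and $h_0\in\iota(z)+\cO$, then there are $C^1$ curves $\theta$ and $v$, with $\theta(0)=\theta^z$ and $|v(0)-z|\le1/\omega$, such that for all $t\ge0$
\begin{gather}
|\dot\theta-L\theta-\cN(\theta)|+|\dot v+v+3\one-\cD(\theta)|\le C_\cN\Big(\frac{1+\theta^*(t)}{\omega}+e^{-\omega t}\Big),\label{P1}\\
\big|h_t(x_j,a)-v_j(t)1_{\{a=a_1\}}\big|\le\frac{1+\theta^*(t)}{\omega},\qquad|h_t|\le C_\omega(1+\theta^*(t)).\label{P2}
\end{gather}
\end{proposition}

\subsection{Reduced systems}

A \emph{reduced system} consists of a finite set $\cY$, a substochastic matrix $P$ on $\cY$, a vector $\bar r\in\R^\cY$, positive weights $m$ with
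\begin{equation}\label{flow}
\sum_xm(x)P(x,x')<Km(x')\qquad\text{for all }x'\in\cY,
\end{equation}
and a matrix $H=G\diag(m)$, where $G$ is symmetric and positive definite. Its equation is $\dot u=H(\bar r+\gamma Pu_+-u)$. We call it \emph{stable} if all eigenvalues of $-H(I-\gamma PS)$ have real part less than $-\frac12$, for every diagonal matrix $S$ with entries in $[0,1]$. Let $\bar u$ be the solution of $\bar u=\bar r+\gamma P\bar u_+$.

The next lemma says that the Q-network can imitate any stable reduced system. Its proof is deferred to Section \ref{S:kernel}. The states of the model are identified with $\cY\cup\{o\}$. For $u\in\R^\cY$, the vector $[u]$ equals $u$ on $\cY\times\{a_1\}$ and zero elsewhere.

\begin{lemma}\label{L:real}
For every stable reduced system and every $\delta>0$, there are a regular model with margin $\frac12$ and a ball $\cO$ centered at $0$ with the following properties. First, $|V-[\bar u]|\le\delta$. Second, if $u_0\in\R^\cY$ and $h_0\in[u_0]+\cO$, then there is a $C^1$ curve $u$ with $|u(0)-u_0|\le\delta$ and
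\[
|\dot u-H(\bar r+\gamma Pu_+-u)|+|h_t-[u(t)]|\le\delta(1+u^*(t))\qquad\text{for all }t\ge0.
\]
\end{lemma}

\subsection{Construction of the reduced system}

By adding units whose output is identically zero, we may assume that $U$ is onto. Fix a right inverse $U^\dagger$. By multiplying $(B,b)$ by a large number and dividing $(U,D)$ by it, we may assume that the row sums of $D$ are at most $\gamma$. Fix $\beta$ with $\gamma^{-2}<\beta<K$. \emph{This is the only place where we use $\gamma>1/\sqrt K$.} In the rest of this section, $C$ does not depend on $\omega$, while $C_\omega$ may depend on the whole reduced system.

\paragraph{Step 1: a filter with real poles.}
Let $\|F\|_*=\int_0^\infty e^{t/2}\|F(t)\|dt$. This norm is submultiplicative under convolution, and it bounds the Laplace transform $\widehat F(s)$ for $\operatorname{Re}s\ge-\frac12$. The matrix $e^te^{tL}$ is orthogonal, and polynomials are dense in $L^1([0,1],x^{-1/2}dx)$. Substituting $x=e^{-t}$, we find real matrices $\Theta_j$ such that
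\begin{equation}\label{Theta}
\Theta(t)=\sum_{j=1}^qe^{-jt}\Theta_j\qquad\text{satisfies}\qquad\|\Theta-e^{\cdot L}\|_*\le\omega^{-2}.
\end{equation}
Put $Y_j=B\Theta_jU/j$ for $1\le j\le q$, and $Y_0=-\sum_{j\ge1}Y_j=-B\big(\int_0^\infty\Theta\big)U$. Since $\int_0^\infty e^{tL}dt=-L^{-1}$ and $\|L^{-1}\|\le1/\omega$, we have $\|Y_0\|\le C/\omega$.

For an integer $\ell\ge1$, let $c_\ell=\gamma^{-\ell-1}\beta^{-\ell/2}$. This tends to zero as $\ell\to\infty$. Put $\varepsilon_0=1-\omega^{-2}$ and $\varepsilon_j=1/(q\omega^2)$ for $j\ge1$. Fix $\ell$ so large that the matrices
\[
E_j=\begin{pmatrix}\varepsilon_jI&c_\ell Y_j\\c_\ell Y_j^\top&\varepsilon_jI\end{pmatrix},\qquad0\le j\le q,
\]
are positive semidefinite. Their sum is the identity.

For $\Lambda\ge\omega$, let $\Gamma_j$ be the $j$-fold convolution of $\Lambda e^{-\Lambda t}$, and define
\begin{equation}\label{kdef}
\mathsf k(t)=e^{-\Lambda t}Y_0+\sum_{j=1}^qe^{-jt}Y_j=e^{-\Lambda t}Y_0+B\Big(\int_t^\infty\Theta\Big)U,\qquad\mathsf g=-\mathsf k'*\Gamma_\ell.
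\end{equation}
We have $-\mathsf k'=\Lambda e^{-\Lambda t}Y_0+B\Theta U$. As $\Lambda\to\infty$, $\Gamma_\ell$ is an approximate identity for $\|\cdot\|_*$, and $\|\Gamma_{\ell+1}\|_*\to1$. So we may fix $\Lambda$ such that
\begin{equation}\label{gclose}
\|\mathsf g-Be^{\cdot L}U\|_*\le C/\omega.
\end{equation}

\paragraph{Step 2: a symmetric realization.}
We use Naimark's dilation. The matrix obtained by stacking $E_0^{1/2},\dots,E_q^{1/2}$ has orthonormal columns. Complete it to an orthogonal matrix $O$, and put $H_0=O^\top\diag(\Lambda I,I,2I,\dots,qI)O$. Then $H_0$ is symmetric with spectrum in $[1,\infty)$. The upper left block of $e^{-tH_0}$, of size $2|\mathcal I|$, is $e^{-\Lambda t}E_0+\sum_{j\ge1}e^{-jt}E_j$. We call the first $|\mathcal I|$ indices of $H_0$ \emph{readers} ($\mathcal R$), the next $|\mathcal I|$ indices \emph{writers} ($\mathcal W$), and the others \emph{idle}.

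\paragraph{Step 3: states and transitions.}
The set $\cY$ consists of the indices of $H_0$, of $\ell$ \emph{relays} for each unit, and of $n$ \emph{monitors} $x_1,\dots,x_n$. For the unit $k$, denote its reader by $(k,0)$, its relays by $(k,1),\dots,(k,\ell)$, and its writer by $(k,\ell+1)$. The only nonzero entries of $P$ are
\[
P\big((k,j),(k,j-1)\big)=1\quad(1\le j\le\ell+1),\qquad P\big(x_j,(k,0)\big)=D_{jk}/\gamma\quad(1\le j\le n).
\]
Each chain is a combination lock of the kind familiar from exploration lower bounds \cite{KS}. Give weight $1$ to the readers and idle states, weight $\beta^{j-1}$ to $(k,j)$ for $j\ge1$, and weight $1/(2n)$ to the monitors. Then \eqref{flow} holds: the left side is at most $\frac32$ at a reader, equals $\beta m(x')$ at a relay, and vanishes elsewhere.

Let $H$ be block diagonal. It equals $\diag(m)^{-1/2}H_0\diag(m)^{1/2}$ on the indices of $H_0$, the scalar $\Lambda$ at each relay, and the scalar $1$ at each monitor. Then $H\diag(m)^{-1}$ is symmetric and positive definite, and $H$ has spectrum in $[1,\infty)$. By the choice of $c_\ell$,
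\begin{equation}\label{blocks}
(e^{-tH})_{\mathcal{RW}}=\beta^{\ell/2}c_\ell\,\mathsf k(t)=\gamma^{-\ell-1}\mathsf k(t),\qquad\|(e^{-tH})_{\mathcal{RR}}\|\le e^{-\Lambda t}+\omega^{-2}.
\end{equation}
Thus the large weight of the writers exactly compensates the discounting along the chains.

\paragraph{Step 4: rewards and initial conditions.}
Let $\xi^z=-U^\dagger L\theta^z$, so that $|\xi^z|\le C\omega$ for $|z|\le1$. Let $\bar r$ equal $b$ on the readers, $-\gamma^{\ell+1}\xi^0$ on the writers, $-3$ on the monitors, and zero elsewhere. Let $u^z$ equal $\gamma^{\ell+1}(\xi^z-\xi^0)$ on the writers, $z$ on the monitors, and zero elsewhere. The map $z\mapsto u^z$ is linear.

\subsection{Stability of every policy}

\begin{lemma}\label{L:stable}
For large $\omega$, the reduced system just constructed is stable.
\end{lemma}
\begin{proof}
Suppose that $su=-H(I-\gamma PS)u$ with $\operatorname{Re}s\ge-\frac12$. Then $u=(s+H)^{-1}H\,\gamma PSu$. Let $y$ be the restriction of $u$ to the readers. At the relays,
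\[
u(k,j)=\frac{\gamma\Lambda}{s+\Lambda}\,S(k,j-1)\,u(k,j-1),
\]
where $S(k,j)$ is the diagonal entry of $S$ at the state $(k,j)$. Among the indices of $H_0$, the vector $PSu$ is supported on the writers. Since $(s+H)^{-1}H$ is the Laplace transform of $-\frac d{dt}e^{-tH}$, equation \eqref{blocks} gives
\begin{equation}\label{loop}
y=\widehat{\mathsf g}(s)S'y,\qquad S'=\diag\Big(\prod_{j=0}^\ell S(k,j)\Big)_{k\in\mathcal I}.
\end{equation}
By \eqref{gclose}, $\widehat{\mathsf g}(s)=\sum_{l=1}^3BR_lU+O(1/\omega)$, where $R_l=Q_l(s-L)^{-1}Q_l$. The matrix $L$ is normal, with eigenvalues $-1\pm il\omega$ on the $l$th factor. Hence $\|R_l\|\le2$ for all $l$, and $\|R_l\|\le2/\omega$ for all but at most one $l$. So for some $l$,
\[
\widehat{\mathsf g}(s)S'=X+O(1/\omega),\qquad X=BR_lUS',\qquad\|X\|\le C,
\]
uniformly in $s$ and $S$. By \eqref{crossed},
\[
Q_lUS'BQ_l=\sum_kS'_{kk}(Q_lUe_k)(e_k^\top BQ_l)=0.
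\]
Therefore $X^2=0$, and $\|(\widehat{\mathsf g}(s)S')^2\|\le C/\omega<1$ for large $\omega$. Now \eqref{loop} forces $y=0$. Then $u$ vanishes at the relays, so $PSu=0$ and $u=0$.
\end{proof}

\subsection{Proof of Proposition \ref{P:embed}}

Apply Lemma \ref{L:real} with a number $\delta\le1/\omega$, which will be taken small depending on the reduced system. Put $\iota(z)=[u^z]$. We have $\bar u=b$ on the readers, so $\bar u=-3\one+\cD(0)=-3\one$ on the monitors. Hence $V(x_j,a_1)<V(x_j,a_2)$.

Let $u$ be the curve given by the lemma, and let $y$ and $v$ be its restrictions to the readers and the monitors. Write $\mathsf r$ for any term bounded by $C_\omega\delta(1+u^*(t))$. By variation of constants,
\begin{equation}\label{voc}
u(t)=\bar r+e^{-tH}(u^z-\bar r)+\int_0^tHe^{-(t-s)H}\gamma Pu(s)_+\,ds+\mathsf r.
\end{equation}
At the relays, induction on $j$ gives
\begin{equation}\label{relay}
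u(\cdot,j)=\gamma^j\,\Gamma_j*y_++\mathsf r,\qquad1\le j\le\ell.
\end{equation}
Indeed, the main term is nonnegative, so taking the positive part changes only $\mathsf r$. The vector $Pu_+$ depends only on the readers and relays. So \eqref{voc} and \eqref{relay} give $u^*\le C_\omega(1+y^*)$ when $\delta$ is small. For smaller $\delta$, all the terms $\mathsf r$ below are therefore at most $(1+y^*)/\omega$.

The vector $u^z-\bar r$ equals $-b$ on the readers, $\gamma^{\ell+1}\xi^z$ on the writers, and zero on the idle states. Substituting \eqref{blocks} and \eqref{relay} into \eqref{voc} yields
\[
y(t)=b-(e^{-tH})_{\mathcal{RR}}\,b+\mathsf k(t)\xi^z+(\mathsf g*y_+)(t)+\mathsf r.
\]
We have $\int_t^\infty e^{sL}U\xi^zds=e^{tL}\theta^z$ and $|Y_0\xi^z|\le C$. So \eqref{Theta} and \eqref{kdef} give
\[
|\mathsf k(t)\xi^z-Be^{tL}\theta^z|\le C(\omega^{-1}+e^{-\omega t}).
\]
Define $\theta$ by $\dot\theta=L\theta+Uy_+$ and $\theta(0)=\theta^z$. Combining the last two displays with \eqref{gclose} and \eqref{blocks}, we obtain
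\begin{equation}\label{yclose}
|y(t)-B\theta(t)-b|\le C\Big(\frac{1+y^*(t)}{\omega}+e^{-\omega t}\Big).
\end{equation}
For large $\omega$ this implies $y^*\le C(1+\theta^*)$. At the monitors, $\dot v=-v-3\one+Dy_++\mathsf r$. Replacing $y$ by $B\theta+b$ in the equations for $\theta$ and $v$, and using \eqref{yclose}, proves \eqref{P1}. The bounds \eqref{P2} follow from Lemma \ref{L:real} and $u^*\le C_\omega(1+\theta^*)$, for small $\delta$. \qed

\section{Proof of Arbitrary Dynamics and Divergence}\label{S:proofs}

\subsection{Resonant triples}

We use a variant of the classical three-wave interaction \cite{ABDP}. Write $\theta_{l,j}=\rho_{l,j}e^{i\phi_{l,j}}$, with $l$ taken modulo $3$. Let $\rho_l=(\rho_{l,j})_j\in\R^n$ and
\[
\Phi_j=\sum_l\phi_{l,j},\qquad\bar\rho=\tfrac13\sum_l\rho_l,\qquad d_l=\rho_l-\bar\rho,\qquad|d|^2=\sum_l|d_l|^2.
\]
Since $\sum_ld_l=0$, we have $\sum_ld_l\cdot d_{l+1}=-\frac12|d|^2$. At $\theta^z$ both $\Phi$ and $d$ vanish. For a map $g:\R^n\to\R^n$, define
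\begin{equation}\label{F}
F_{l,j}(\theta)=g_j(\rho_{l+1})\,e^{-i(\phi_{l+1,j}+\phi_{l+2,j})}.
\end{equation}
The component $F_l$ does not depend on $\theta_l$. If $\dot\theta=L\theta+F(\theta)+e$, then
\begin{align}
\dot\rho_{l,j}&=-\rho_{l,j}+g_j(\rho_{l+1})\cos\Phi_j+O(|e|),\label{amp}\\
\dot\Phi_j&=-\sin\Phi_j\sum_l\frac{g_j(\rho_{l+1})}{\rho_{l,j}}+O\Big(\frac{|e|}{\min_l\rho_{l,j}}\Big).\label{phase}
\end{align}
The frequency $\omega$ has disappeared, because $\omega+2\omega-3\omega=0$.

Both proofs use a small parameter $\eta$, and we put $\delta=\eta^2$. We choose a crossed network whose map $\cN$ approximates $F$. For the map $\cD$ we use Riemann sums in the identity $|w|=\frac12\int_0^{2\pi}(\operatorname{Re}e^{is}w)_+ds$. This adds units that read $\theta_1$, have zero bias, and have zero column in $U$. It gives a nonnegative $D$ with
\begin{equation}\label{readout}
|\cD_j(\theta)-\rho_{1,j}|\le\delta\rho_{1,j}.
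\end{equation}
We then apply Proposition \ref{P:embed} with $\omega\ge\max(1,C_\cN)/\delta$, and set
\[
\err(t)=\delta+C_\cN e^{-\omega t}.
\]
The second term has integral at most $\delta$. So any inequality $\dot X\le-cX+C\err$ with $c>0$ implies $X(t)\le\max(X(0),0)+C'\delta$. In this section, constants do not depend on $\eta$, $\omega$ or the network.

Two scalings finish each proof. Dividing $\alpha$ by $\eta$ replaces $h_t$ by $h_{t/\eta}$ and makes the margin $1/(2\eta)$. Multiplying the rewards by $\kappa$ multiplies the solutions, $\iota$ and $\cO$ by $\kappa$, and leaves $J^\lambda$ and the law of $\mathcal G$ unchanged. For large $\kappa$ we therefore have $\mathbb P[\mathcal G\in\cO]\ge1-\epsilon$.

\subsection{Proof of Theorem \ref{T:univ}}

Take $g(\rho)=\rho+\eta f(\rho-3\one)$. For small $\eta$, the map $\eta f$ has Lipschitz constant at most $\frac12$, and $g_j\ge\frac12$ on $[1,5]^n$. Let $\mathcal K=\{\theta:1\le\rho_{l,j}\le5\text{ for all }l,j\}$. Linear combinations of functions $(a\cdot x+b)_+$ are dense in the continuous functions on any compact subset of a Euclidean space \cite{Leshno}. Apply this to each real coordinate of $F_l$, as a function of $(\theta_{l+1},\theta_{l+2})$. We obtain a crossed network with $|\cN-F|\le\delta$ on $\mathcal K$.

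Let $\bar z=\bar\rho-3\one$, so that $\bar z(0)=z$. Let $t_*$ be the first time at which $\theta\in\partial\mathcal K$, or some $|\Phi_j|=1$, or $|\bar z|=1$. On $[0,t_*)$, equation \eqref{P1} gives $|e|\le C\err$. By \eqref{phase}, $\frac d{dt}|\Phi_j|\le-c|\Phi_j|+C\err$ almost everywhere, so $|\Phi_j|\le C\delta$. Then \eqref{amp} becomes
\[
\dot\rho_l=-\rho_l+\rho_{l+1}+\eta f(\rho_{l+1}-3\one)+O(\err).
\]
Using $\sum_ld_l=0$,
\[
\frac12\frac d{dt}|d|^2=-\frac32|d|^2+\eta\sum_ld_l\cdot\big(f(\bar z+d_{l+1})-f(\bar z)\big)+O(\err|d|)\le-|d|^2+C\err|d|.
\]
So $|d|\le C\delta$. Averaging over $l$ now gives
\begin{equation}\label{slow}
\dot{\bar z}=\eta f(\bar z)+O(\err).
\end{equation}
There is $c_0\in(0,\frac12)$ such that $z\cdot f(z)\le-c_0$ for $1-c_0\le|z|\le1$. In this shell, for small $\eta$,
\[
\frac d{dt}|\bar z|\le-c_0\eta+C\err\le CC_\cN e^{-\omega t}.
\]
Hence $|\bar z|\le1-c_0+C\delta$. For small $\eta$, none of the three events defining $t_*$ can occur, and $t_*=\infty$. In particular $\theta^*\le C$.

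By \eqref{P1}, \eqref{readout} and \eqref{slow},
\[
\frac d{dt}(v-\bar z)=-(v-\bar z)+O(\eta+\err),
\]
so $|v-\bar z|\le C\eta$. After the two scalings, \eqref{P2} gives (i), gives (iii), and gives $|Z_t-\bar z(t/\eta)|\le C\eta$. By \eqref{slow}, for $0\le s\le T$,
\[
\Big|\bar z\Big(\frac{t+s}\eta\Big)-\bar z\Big(\frac t\eta\Big)-\int_t^{t+s}f\big(\bar z(t'/\eta)\big)dt'\Big|\le C\delta\Big(1+\frac T\eta\Big).
\]
Since $\delta=\eta^2$, Gronwall's inequality gives $|Z_{t+s}-\varphi_s(Z_t)|\le C_T\eta$ for all $t\ge0$. Taking $\eta$ small proves (ii) and makes the margin at least $1/\epsilon$. \qed

\subsection{Proof of Theorem \ref{T:div}}

Take $n=1$, $z=0$ and $g(\rho)=(1+3\eta)\rho$. Then
\[
F_l(\theta)=(1+3\eta)\,\overline{\theta_{l+1}\theta_{l+2}}\,/\,|\theta_{l+2}|.
\]
As a function of $(\theta_{l+1},\theta_{l+2})\in\R^4$, this is even and positively homogeneous of degree one.

An even signed measure $\nu$ on a sphere with $\int|a\cdot x|\,\nu(dx)=0$ for all $a$ is zero \cite[Section 3.5]{Schneider}. By the Hahn--Banach theorem, linear combinations of the functions $|a\cdot x|=(a\cdot x)_++(-a\cdot x)_+$ are therefore dense in the even continuous functions on the sphere. The restriction of $F_l$ to the part of the unit sphere where $\frac12\le\rho_{l+1}/\rho_{l+2}\le2$ extends to such a function. By homogeneity, we get a crossed network with $|\cN-F|\le\delta|\theta|$ on the cone $\mathcal C=\{\max_l\rho_l\le2\min_l\rho_l\}$.

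Let $t_*$ be the first time at which $\theta\in\partial\mathcal C$, or $|\Phi|=1$, or $\bar\rho(t)=\frac12\sup_{s\le t}\bar\rho(s)$. On $[0,t_*)$ we have $\bar\rho\ge\frac32$ and $\theta^*\le C\bar\rho$. So \eqref{P1} gives $|e|\le C\err\bar\rho$. As before, \eqref{phase} gives $|\Phi|\le C\delta$, and then
\[
\dot\rho_l=-\rho_l+(1+3\eta)\rho_{l+1}+O(\err\bar\rho).
\]
It follows that
\[
\frac d{dt}\log\bar\rho=3\eta+O(\err),\qquad\frac d{dt}|d|\le-|d|+C\err\bar\rho.
\]
For small $\eta$ and $s\le t<t_*$, these imply
\[
\bar\rho(t)\ge e^{-C\delta}e^{2\eta(t-s)}\bar\rho(s),\qquad|d(t)|\le C\delta\bar\rho(t).
\]
Hence $t_*=\infty$, and $\bar\rho(t)\ge e^{2\eta t}$ for all $t$.

Finally, \eqref{P1} and \eqref{readout} give
\[
\frac d{dt}(v-\bar\rho)=-(v-\bar\rho)-3+O\big((\eta+\err)\bar\rho\big),
\]
so $|v-\bar\rho|\le C+C\eta\bar\rho$. By \eqref{P2}, $h_t(x_1,a_1)\ge\frac12\bar\rho(t)-C$ for small $\eta$. After the two scalings, $h_t(x_1,a_1)\ge\kappa(\frac12e^{2t}-C)$ for every $h_0\in\cO$. \qed

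\section{Proof that the Q-network realizes reduced systems: Lemma \ref{L:real}}\label{S:kernel}

We use a small parameter $\nu$. Constants depend on the reduced system but not on $\nu$, and $|\cdot|$ is the maximum norm.

\subsection{The kernel}

Choose vectors $\xi_x\in\R^{|\cY|}$, $x\in\cY$, with Gram matrix $G$. Encode the state $x$ as $\tau\xi_x$, the extra state $o$ as $0$, and the action $a_i$ as $Re_i\in\R^K$. No two inputs are proportional. By \eqref{kernel}, $A/\alpha$ is the Gram matrix, in $L^2(\mu_0)$, of the features
\[
\Psi(\zeta)=\big(\sigma(w\cdot\zeta),\ c\,\sigma'(w\cdot\zeta)\zeta\big).
\]
Write $w=(w',g_1,\dots,g_K)$ and $v_0=\E c^2>0$. The features $\Psi(0,a_i)$ have Gram matrix
\[
\Sigma_0(i,j)=\E[\sigma(Rg_i)\sigma(Rg_j)]+v_0R^2\,\E[\sigma'(Rg_1)^2]\,1_{\{i=j\}}.
\]
By dominated convergence, $\tau^{-1}\big(\Psi(\tau\xi_x,a_i)-\Psi(0,a_i)\big)$ converges in $L^2(\mu_0)$, as $\tau\to0$, to
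\[
\Psi'_{x,i}=\Big(\sigma'(Rg_i)\,w'\cdot\xi_x,\ \ c\,\sigma'(Rg_i)(\xi_x,0)+c\,\sigma''(Rg_i)(w'\cdot\xi_x)(0,Re_i)\Big).
\]
These limits are orthogonal to every $\Psi(0,a_j)$, since $w'$ is centered and independent of $(c,g)$. Their Gram matrix is $G\otimes\Sigma_1$, where
\[
\Sigma_1(i,j)=(1+v_0)\,\E[\sigma'(Rg_i)\sigma'(Rg_j)]+v_0R^2\,\E[\sigma''(Rg_1)^2]\,1_{\{i=j\}}.
\]

Let $s_0$ and $s_1$ be the diagonal entries of $\Sigma_0$ and $\Sigma_1$. Since $\sigma'$ is bounded away from zero on some interval, $\E[\sigma'(Rg_1)^2]\ge c_1/R$ for $R\ge1$, with $c_1>0$. Gaussian integration by parts gives $|\E\sigma'(Rg_1)|\le\|\sigma\|_\infty/R$. So $\Sigma_0/s_0\to I$ and $\Sigma_1/s_1\to I$ as $R\to\infty$.

Decompose $\Psi(\tau\xi_x,a_i)=\sum_j\mathsf E_{(x,i),j}\Psi(0,a_j)+\Psi^\perp_{x,i}$, with $\Psi^\perp_{x,i}$ orthogonal to all the $\Psi(0,a_j)$. As $\tau\to0$, we have $\mathsf E_{(x,i),j}\to1_{\{i=j\}}$ and $\Psi^\perp_{x,i}/\tau\to\Psi'_{x,i}$. Let $\tau^2s_1\Sigma$ be the Gram matrix of the $\Psi^\perp_{x,i}$. Then
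\begin{equation}\label{schur}
A=\alpha\begin{pmatrix}I&0\\\mathsf E&I\end{pmatrix}\begin{pmatrix}\Sigma_0&0\\0&\tau^2s_1\Sigma\end{pmatrix}\begin{pmatrix}I&\mathsf E^\top\\0&I\end{pmatrix}.
\end{equation}
Choose first $R$ large and then $\tau$ small, so that
\begin{equation}\label{choice}
\|\Sigma_0/s_0-I\|+\|\Sigma-G\otimes I\|\le\nu,\qquad\|\mathsf E\|\le C,\qquad\Lambda_o:=\frac{s_0}{\nu\tau^2s_1}\ge\frac1\nu.
\end{equation}
For small $\nu$, the matrix $A$ is positive definite.

\subsection{The decision problem}

From $x\in\cY$, the action $a_1$ earns $\bar r(x)$. It leads to $x'\in\cY$ with probability $P(x,x')$, and otherwise to $o$. Every other action earns zero and leads to $o$. From $o$, every action earns zero, leads to $x'\in\cY$ with probability $\nu m_0(x')$, and otherwise stays at $o$. Here $m_0=m-mP/K$, which is positive by \eqref{flow}.

The state chain is irreducible and aperiodic, and the balance equations give $\pi(x)=\nu m(x)\pi(o)$ on $\cY$. Fix an optimal deterministic policy, and subtract $\nu$ from the reward of every action that it does not use. This lowers $V$ by $\nu$ at exactly those actions, so optimal actions become unique. Set $\alpha=K/(\nu\pi(o)\tau^2s_1)$. The model is regular.

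Since $K\ge2$, we have $\max_a[\bar u](x,a)=\bar u(x)_+$. Hence $|\cT[\bar u]-[\bar u]|\le C\nu$, and therefore $|V-[\bar u]|\le C\nu$.

\subsection{Evolution of the Q-values}

Let $\chi=h(o,\cdot)$ and $\psi=h|_{\cY\times\mathcal A}-\mathsf E\chi$. Put $\psi_i=\psi(\cdot,a_i)$ and $u=\psi_1$. Let $\Delta=\cT h-h$ and $\widehat M=\diag(m)\otimes I$. By \eqref{schur}, the ODE \eqref{ode} reads
\[
\dot\chi=\Lambda_o\frac{\Sigma_0}{s_0}\Big(\Delta(o,\cdot)+\nu\,\mathsf E^\top\widehat M\Delta|_{\cY\times\mathcal A}\Big),\qquad\dot\psi=\Sigma\widehat M\Delta|_{\cY\times\mathcal A}.
\]
Using \eqref{choice}, and writing $\mathsf n=\nu(1+|\chi|+|\psi|)$, we get
\begin{align}
\dot\chi&=\Lambda_o\big(\gamma(\max_a\chi(a))\one-\chi+O(\mathsf n)\big),\label{e1}\\
\dot\psi_i&=-H\psi_i+O(|\chi|+\mathsf n),\qquad i\ge2,\label{e2}\\
\dot u&=H\big(\bar r+\gamma P\max_i\psi_i-u\big)+O(|\chi|+\mathsf n).\label{e3}
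\end{align}
Let $\cO$ be a ball centered at $0$ on which $|h|\le\nu$. Then $\chi(0)$, $u(0)-u_0$ and $\psi_i(0)$ for $i\ge2$ are all $O(\nu)$. Variation of constants in \eqref{e1} gives
\[
\chi^*\le C\nu+\gamma\chi^*+C\nu(1+\chi^*+\psi^*),
\]
so $\chi^*\le C\nu(1+\psi^*)$ for small $\nu$. Since $e^{-tH}$ decays exponentially, \eqref{e2} gives the same bound for $\psi_i^*$ when $i\ge2$. Absorbing these terms on the left, we obtain
\[
\chi^*+\sum_{i\ge2}\psi_i^*\le C\nu(1+u^*).
\]
Thus $|h_t-[u]|$ and $|\max_i\psi_i-u_+|$ are at most $C\nu(1+u^*)$. With \eqref{e3}, this proves the estimates of the lemma for small $\nu$.

\subsection{The margin}

Suppose that the margin $\frac12$ fails along a sequence $\nu\to0$. For each $\nu$, there are then a policy $\lambda$ and an eigenvalue $s$ of $J^\lambda$ with $\operatorname{Re}s\ge-\frac12$. Normalize the eigenvector by $|\chi|+|\psi|=1$. Equations \eqref{e1}--\eqref{e3} apply to it with zero rewards, with maxima replaced by $\lambda$-averages, and with time derivatives replaced by multiplication by $s$.

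The first equation gives $|1+s/\Lambda_o|\,|\chi|\le\gamma|\chi|+C\nu$. Since $|1+s/\Lambda_o|\ge1-\nu/2$, we have $\chi\to0$. The other two equations then show that $s$ is bounded. Pass to a subsequence along which $s$, $\lambda$ and $\psi$ converge. In the limit, $s\psi_i=-H\psi_i$ for $i\ge2$. Stability with $S=0$ forces these $\psi_i$ to vanish. Hence $u\ne0$ and
\[
su=-H(I-\gamma PS)u,\qquad S=\diag\big(\lambda(a_1|x)\big)_{x\in\cY}.
\]
This contradicts the stability of the reduced system, and the lemma is proved. \qed

\section{Conclusion}\label{S:concl}

The limit ODE of neural Q-learning always converges when $\gamma<1/\sqrt K$. We have shown that for every $\gamma>1/\sqrt K$ it can diverge, or follow any prescribed dissipative flow up to a small error, although its stationary point is unique and every policy is evaluated exponentially fast. The failure is caused by the maximum in the Bellman operator. A convergence theorem for large discount factors must therefore assume more than the stability of each policy.

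Two questions remain. The first is to find the smallest number of states, and the smallest input dimension, for which Q-learning can fail while every policy is stable. The second is to determine how a network of fixed width behaves in these examples as training continues indefinitely.

\end{document}
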